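# Approximating Quantum States with Decision Diagrams: The Bond-Dimension Exponent and a Fidelity Threshold for One Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge compilation map of Vinkhuijzen, Coopmans and Laarman compares exact representations of quantum states. Simulators often tolerate a small error, so we determine how much of the map survives for decision diagrams and matrix product states (MPS) when infidelity $\varepsilon$ is allowed.

For fixed $\chi\ge2$, every $n$-qubit MPS of bond dimension $\chi$ is approximated by an edge-valued decision diagram with $O(n(n/\varepsilon)^{\chi-1})$ nodes. We prove that this is optimal up to logarithmic factors when $2^{-c\sqrt n}\le\varepsilon\le c$, where $c>0$ depends on $\chi$. The lower bound holds for an explicit state, in every variable order, and even for local invertible map decision diagrams (LIMDDs) with arbitrary diagonal phases on their edges.

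Further, edge-valued diagrams can approximately apply any fixed local gate in time polynomial in their size and $1/\varepsilon$, whereas Pauli LIMDDs cannot. After one Hadamard gate on a LIMDD with $O(n)$ nodes, every LIMDD of subexponential size may have fidelity at most $1/2+o(1)$ with the result. Fidelity $1/2$ is always attainable.

## 1 Introduction

Classical simulation of quantum systems depends on compressing an exponentially long amplitude vector. Decision diagrams compress it by merging equivalent subvectors, and matrix product states by exploiting linear dependencies among subvectors. Vinkhuijzen, Coopmans and Laarman (2024), henceforth VCL, compared these approaches for algebraic decision diagrams (ADD), edge-valued diagrams (SLDD$_\times$, or QMDD), LIMDDs and MPS. They showed that an MPS of bond dimension 2 can require exponentially large diagrams of all three kinds. They also showed that one Hadamard gate can enlarge an SLDD$_\times$ or a LIMDD exponentially.

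These lower bounds count distinct subvectors, most of which are extremely close to others. They do not constrain a simulator that accepts fidelity $0.999$. Such simulators exist (Zulehner et al. 2020; Hillmich et al. 2021; Yan et al. 2025), which raises the question of how much approximation can improve on the map. We answer this for succinctness and for the tractability of gates.

**Succinctness.** In Sec. 3, we show that approximation turns the exponential gap at fixed bond dimension $\chi$ into a polynomial one, and we determine the polynomial. Up to logarithmic factors, and in the range of $\varepsilon$ given in Th. 1, the worst-case number of nodes is $n^{\chi}/\varepsilon^{\chi-1}$. Reordering the qubits, Pauli labels and the richer labels of Quist et al. (2026) all leave these exponents unchanged. We also obtain all approximate succinctness relations among the four languages.

**Tractability.** In the exact map, SLDD$_\times$ and LIMDD support the same manipulation operations. In Sec. 4, we show that approximation separates them. Addition and local gates become tractable for SLDD$_\times$ and stay intractable for LIMDD. For every single-qubit gate, we find the asymptotically best fidelity that a LIMDD of subexponential size can guarantee. For the Hadamard gate it is $1/2$, which is already achieved by applying $Z$ instead.

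All lower bounds are unconditional. The proofs are in the appendices.

## 2 Data Structures and Approximation

### 2.1 Data Structures

States are nonzero vectors and need not be normalized. An *MPS* of bond dimension $\chi$ gives the amplitude of $x\in\{0,1\}^n$ as a product of $n$ matrices with at most $\chi$ rows and columns, the $i$-th of which depends only on $x_i$.

A *decision diagram* reads the qubits in some order and skips none. A node at *depth* $t$ represents a vector on the $n-t$ unread qubits. An internal node $v$ has edges with labels $E_0,E_1$ to nodes $v_0,v_1$ at the next depth, and
$$|v\rangle=|0\rangle\otimes E_0|v_0\rangle+|1\rangle\otimes E_1|v_1\rangle .$$
One further label is applied to the root. The *width* is the largest number of nodes at one depth. The languages differ in their labels.

- **ADD:** all labels are 1, and leaves are complex numbers.
- **SLDD$_\times$:** labels are scalars $\alpha\in\mathbb C$. Here and below, the only leaf is 1.
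- **LIMDD:** labels are $\alpha P$, with $P$ a Pauli string (Vinkhuijzen et al. 2023).
- **Phase-LIMDD:** labels are $\alpha DX^s$, where $X^s$ flips the bits indicated by the string $s$, and $D$ is any diagonal unitary on the unread qubits.

We use the last language only for lower bounds on the number of nodes. It contains SLDD$_\times$, LIMDD and the controlled-rotation LIMDDs of Quist et al. (2026). Like VCL, we disregard numerical precision. Arithmetic operations, square roots and comparisons have unit cost.

### 2.2 Approximation

The fidelity of two states is $\mathrm{Fid}(\Phi,\psi)=|\langle\Phi|\psi\rangle|^2/(\|\Phi\|^2\|\psi\|^2)$. We say that $\Phi$ *$\varepsilon$-approximates* $\psi$ if $\mathrm{Fid}(\Phi,\psi)\ge1-\varepsilon$. Equivalently, $\|\alpha\Phi-\psi\|^2\le\varepsilon\|\psi\|^2$ for some scalar $\alpha$.

**Definition 1.** A language $L_1$ is *approximately at least as succinct* as $L_2$, written $L_1\preceq_a L_2$, if there is a polynomial $p$ such that, for all $0<\varepsilon<1$, every $\beta\in L_2$ is $\varepsilon$-approximated by a member of $L_1$ of size at most $p(|\beta|,1/\varepsilon)$. The approximation may use any variable order.

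**Definition 2.** A language *approximately supports* a manipulation operation if an $\varepsilon$-approximation of the result, assumed nonzero, can be computed in time polynomial in the operand sizes and $1/\varepsilon$. Operands and output share one variable order.

## 3 Succinctness of Approximate Representations

We first describe the hard state. Fix $\chi\ge2$. Let $F$ be the unitary $\chi\times\chi$ Fourier matrix, multiplied by a root of unity so that $\det F=1$. Let $C=\mathrm{diag}(\omega_1,\dots,\omega_\chi)$ have determinant 1, where $\omega_1,\dots,\omega_{\chi-1}$ are multiplicatively independent algebraic numbers of modulus 1. For instance, take $\omega_j=p_j/\bar p_j$ for Gaussian primes $p_j$ of norms $5,13,17,\dots$. Put
$$V_0=F,\qquad V_1=FC,\qquad V_x=V_{x_1}\cdots V_{x_n}.$$
Let $\mu$ be the product distribution in which each bit is 0 with probability $2/3$, and let $e$ be the first basis vector of $\mathbb C^\chi$. Define
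$$\langle x|\psi_{n,\chi}\rangle=\sqrt{\chi\,\mu(x)}\;\langle e|V_x|e\rangle. \tag{1}$$
This is an MPS of bond dimension $\chi$, with the same two matrices $\sqrt{\mu(b)}\,V_b$ at every interior site.

**Theorem 1.** *Fix $\chi\ge2$. The following hold with constants depending only on $\chi$.*

*(a) For $0<\varepsilon<1$, every $n$-qubit MPS of bond dimension $\chi$ is $\varepsilon$-approximated by an SLDD$_\times$ in the same order with $O\big(n(n/\varepsilon)^{\chi-1}\big)$ nodes.*

*(b) There is $c>0$ such that, for $2^{-c\sqrt n}\le\varepsilon\le c$, every phase-LIMDD that $\varepsilon$-approximates $\psi_{n,\chi}$, in any variable order, has at least*
$$c\,n\left(\frac{n}{\varepsilon\log^2(n/\varepsilon)}\right)^{\chi-1}$$
*nodes.*

For example, the state $|\mathrm{Sum}\rangle$ that VCL use to separate MPS from LIMDD has bond dimension 2, so $O(n^2/\varepsilon)$ nodes approximate it.

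Part (b) cannot be proved by examining one cut. In the order of the MPS, $O(\varepsilon^{-(\chi-1)})$ representatives approximate all subvectors at any single cut. We show instead that a diagram must round repeatedly and cannot repair earlier rounding errors. Roughly, every $O(\log^2(n/\varepsilon))$ levels of width $w$ add squared error $\Omega(w^{-1/(\chi-1)})$, and these errors are mutually orthogonal.

**Theorem 2.** *With respect to $\preceq_a$, ADD and SLDD$_\times$ are equally succinct. LIMDD and MPS are each strictly more succinct than these two, and are incomparable with each other.*

## 4 Tractability of Approximate Operations

VCL identify four manipulation operations that SLDD$_\times$ and LIMDD do not support exactly. Table 1 shows the effect of approximation on them. **Local** denotes a gate on a fixed number of qubits.

| | Addition | Hadamard | Swap | Local |
|---|:-:|:-:|:-:|:-:|
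| ADD and MPS, exact (VCL) | ✓ | ✓ | ✓ | ✓ |
| SLDD$_\times$ and LIMDD, exact (VCL) | ✗ | ✗ | ✗ | ✗ |
| **SLDD$_\times$, approximate** | ✓ | ✓ | ✓ | ✓ |
| **LIMDD, approximate** | ✗ | ✗ | ✗ | ✗ |

*Table 1: Support for one application of an operation.*

**Theorem 3.** *The last two rows of Table 1 hold.*

The negative results for Hadamard and Local follow from a quantitative statement. For a gate $U$, let $\nu(U)=\max_{a,b}|U_{ab}|^2$.

**Theorem 4.** *Fix $k\ge1$.*

*(a) For every large even $n$, there is a state $\Psi$ on $k+n$ qubits that has a LIMDD with $O(n)$ nodes and the following property. For every $k$-qubit gate $U$ and every LIMDD $\Phi$ of width $w$, in any variable order,*
$$\mathrm{Fid}\big(\Phi,(U\otimes I)\Psi\big)\le\nu(U)+O\big(w\,2^{-n/300}\big).$$

*(b) Let $U$ be a single-qubit gate or $H^{\otimes k}$. The result of applying $U$ to any LIMDD has fidelity at least $\nu(U)$ with some LIMDD that has at most twice as many nodes as the input.*

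Thus $\nu(U)$ is a sharp threshold for these gates. Reaching it costs a factor of 2, and exceeding it by a constant can require $2^{\Omega(n)}$ nodes.

The two languages differ for the following reason. A subvector of a sum of two SLDD$_\times$s is determined, up to scale, by two nodes and a relative scalar, and a scalar can be rounded. For LIMDDs there is also a relative Pauli string, which can take exponentially many well-separated values.

## 5 Related Work

Zulehner et al. (2020), Hillmich et al. (2021) and Yan et al. (2025) shrink quantum decision diagrams by removing or replacing nodes. They control the fidelity and evaluate the size reduction experimentally. Th. 1(b) limits what any such method can achieve. For Boolean functions, lower bounds on approximate compilation are due to Bollig, Sauerhoff and Wegener (2002) and de Colnet and Mengel (2020).

Quist et al. (2026) extend the exact map to larger label groups. They use biased amplitudes to neutralize bit flips. The bias in Eq. (1) is the same device, and Lem. 6 is a version of their argument that tolerates errors.

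The closest bounds that allow errors are those of Qian and Wang (2026) and of Sauerhoff and Sieling (2005). Qian and Wang bound the memory of an autoregressive representation at a single cut. They give a state of Schmidt rank $n$ across a cut at which fixed fidelity needs $\Omega(n)$ bits of memory. Sauerhoff and Sieling use products of unitaries to separate quantum from randomized OBDDs on a partial function, in every variable order. Both results let the dimension grow with the input. Neither determines the cost at fixed bond dimension or treats Pauli labels.

Several of our tools are standard. The upper bounds merge nearby states of a branching program, as in approximate counting (Gopalan et al. 2011). Lem. 4 uses the fourth-moment bound familiar from communication complexity (Babai, Nisan and Szegedy 1992), and Lem. 7 is a Johnson-type list bound. Adding up losses along a random stream resembles work on the coin problem (Braverman, Garg and Woodruff 2020). The one deep external result we use is the spectral gap theorem of Bourgain and Gamburd (2012).

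## 6 Discussion

Approximation removes the gap between ADD and SLDD$_\times$, the exponential gap to MPS of fixed bond dimension, and the blow-up of an SLDD$_\times$ under one gate. The incomparability of LIMDD and MPS remains, as does the blow-up of a LIMDD under one gate. These are worst-case statements, and they do not predict performance on particular benchmarks.

We leave open the logarithmic gap in Th. 1 and the dependence of its constants on $\chi$. We also do not determine the threshold for general multi-qubit gates, or for labels beyond the Pauli group. Restricted Boltzmann machines, which VCL also study, are not treated here.

## References

- Babai, L.; Nisan, N.; Szegedy, M. 1992. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.* 45.
- Bollig, B.; Sauerhoff, M.; Wegener, I. 2002. On the nonapproximability of Boolean functions by OBDDs and read-$k$-times branching programs. *Inf. Comput.* 178.
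- Bourgain, J.; Gamburd, A. 2012. A spectral gap theorem in $SU(d)$. *J. Eur. Math. Soc.* 14.
- Braverman, M.; Garg, S.; Woodruff, D. 2020. The coin problem with applications to data streams. *FOCS*.
- de Colnet, A.; Mengel, S. 2020. Lower bounds for approximate knowledge compilation. *IJCAI*.
- Gopalan, P.; Klivans, A.; Meka, R.; Štefankovič, D.; Vempala, S.; Vigoda, E. 2011. An FPTAS for #Knapsack and related counting problems. *FOCS*.
- Hein, M.; Eisert, J.; Briegel, H. 2004. Multiparty entanglement in graph states. *Phys. Rev. A* 69, 062311.
- Hillmich, S.; Kueng, R.; Markov, I.; Wille, R. 2021. As accurate as needed, as efficient as possible: Approximations in DD-based quantum circuit simulation. arXiv:2012.05615.
- Qian, D.; Wang, J. 2026. Memory requirements and learning horizons in autoregressive neural quantum states. arXiv:2612.36616.
- Quist, A.-J.; de Colnet, A.; Reps, T.; Laarman, A. 2026. Generalized LIMDDs: Succinctness and canonicity for decision diagrams modulo a group. arXiv:2609.35271.
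- Sauerhoff, M.; Sieling, D. 2005. Quantum branching programs and space-bounded nonuniform quantum complexity. arXiv:quant-ph/0403164.
- Vinkhuijzen, L.; Coopmans, T.; Elkouss, D.; Dunjko, V.; Laarman, A. 2023. LIMDD: A decision diagram for simulation of quantum computing including stabilizer states. *Quantum* 7, 1108.
- Vinkhuijzen, L.; Coopmans, T.; Laarman, A. 2024. A knowledge compilation map for quantum information. arXiv:2401.01322.
- Yan, Y.; Hillmich, S.; Wille, R.; Mayr, C. 2025. Node replacement based approximate quantum simulation with decision diagrams. arXiv:2507.04335.
- Zulehner, A.; Hillmich, S.; Markov, I.; Wille, R. 2020. Approximation of quantum states using decision diagrams. arXiv:2002.04904.

## A Proofs of Sec. 3

### A.1 Upper bounds

For a vector $z$ on the unread qubits, $z_b$ denotes its restriction to value $b$ of the next qubit.

**Lemma 1.** *For each depth $t$, let $\mathcal S_t$ be a family of at most $m$ spaces of vectors on the unread qubits, each of dimension at most $d$. Suppose that $\psi$ lies in a member of $\mathcal S_0$. Suppose also that, for every $S\in\mathcal S_t$ with $t<n$ and every bit $b$, the space $\{z_b:z\in S\}$ lies in a member of $\mathcal S_{t+1}$. Then $\psi$ is $\varepsilon$-approximated by an SLDD$_\times$ of width at most $md(2q+1)^{2(d-1)}$, where $q=\lceil\sqrt{dn/\varepsilon}\,\rceil$. With $q=\lceil 2n\sqrt{d/\varepsilon}\,\rceil$, deterministic rounding suffices.*

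*Proof.* Normalize $\psi$ and fix an orthonormal basis of each space. A *grid vector* has one coordinate equal to 1, and its other coordinates have real and imaginary parts in $[-1,1]\cap\mathbb Z/q$. The root corresponds to $\psi$. The nodes at depth $t\ge1$ are the pairs $(S,z)$ with $S\in\mathcal S_t$ and $z$ a grid vector of $S$. At depth $n$, this leaves only the scalar 1.

To define the $b$-edge of $(S,z)$, choose $S'\in\mathcal S_{t+1}$ containing $z_b$. If $z_b=0$, give the edge label 0. Otherwise write $z_b=\alpha z'$, where $\alpha$ is a coordinate of largest modulus. Round each real coordinate of $z'$ randomly to an adjacent grid point, preserving its expectation, and call the result $\tilde z$. The edge has label $\alpha$ and points to $(S',\tilde z)$. Each rounding has variance at most $1/(4q^2)$, so
$$\mathbb E\,\alpha\tilde z=z_b,\qquad \mathbb E\|\alpha\tilde z-z_b\|^2\le\gamma\|z_b\|^2,\qquad\gamma=\frac{d-1}{2q^2}.$$

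Let $\psi_t=\sum_{x\in\{0,1\}^t}\alpha(x)|x\rangle\otimes z(x)$, where $\alpha(x)$ is the product of the labels on path $x$ and $z(x)$ is the vector attached to its endpoint. Then $\psi_0=\psi$, and $\psi_n$ is the vector represented by the diagram. The sequence is a martingale. Distinct prefixes contribute orthogonal vectors, so $\mathbb E\|\psi_{t+1}-\psi_t\|^2\le\gamma\,\mathbb E\|\psi_t\|^2$. Hence
$$\mathbb E\|\psi_n-\psi\|^2=\mathbb E\|\psi_n\|^2-1\le(1+\gamma)^n-1\le\varepsilon,$$
and some outcome is as required.

Rounding to the nearest grid point instead gives $\|\psi_{t+1}-\psi_t\|\le\sqrt\gamma\|\psi_t\|$. For the larger $q$, this yields $\|\psi_n-\psi\|\le(1+\sqrt\gamma)^n-1\le\sqrt\varepsilon$. ∎

*Proof of Th. 1(a).* The restrictions of the MPS to prefixes of length $t$ span a space of dimension at most $\chi$. Apply Lem. 1 with $m=1$ and $d=\chi$. ∎

**Lemma 2.** *An SLDD$_\times$ of width $w$ is $\varepsilon$-approximated by an ADD of width $w\cdot\mathrm{poly}(n/\varepsilon)$.*

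*Proof.* Remove zero nodes and normalize the others from the bottom up, so that each represents a unit vector. Take the root label to be 1. The squared moduli of the outgoing labels are then the transition probabilities of a random path, whose distribution is the measurement distribution.

Set to zero all labels with $|\alpha|^2<\varepsilon/(4n)$. The random path meets such a label with probability at most $\varepsilon/4$, so the state moves by at most $\sqrt\varepsilon/2$.

Put $\delta=\sqrt\varepsilon/(4n)$, and round the principal logarithm of each remaining label to $\delta(\mathbb Z+i\mathbb Z)$. Each amplitude is multiplied by some $e^\zeta$ with $|\zeta|\le\sqrt\varepsilon/4$, so the state moves by at most another $\sqrt\varepsilon/2$.

The sum of the rounded logarithms along a path takes $\mathrm{poly}(n/\varepsilon)$ values. The ADD stores this sum together with the current node, and has one additional zero node per depth. ∎

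### A.2 Three properties of the hard state

In A.2 and A.3, all constants depend only on $\chi$, and random bits are independent with law $\mu$. We write $G=SU(\chi)$, with its Haar probability measure and Frobenius metric. We put
$$Y(x)=\chi|\langle e|V_x|e\rangle|^2\in[0,\chi],\qquad f=Y-1.$$
The symbol $\lambda$ denotes a constant below 1, taken large enough for both Lem. 3 and Lem. 4.

Let $(\mathsf R_g\zeta)(h)=\zeta(hg)$. We use the theorem of Bourgain and Gamburd (2012) in the following form. *If $g_1,\dots,g_r\in G$ have algebraic entries and generate a dense subgroup, then there is $\kappa>0$ such that $\sum_j\|\mathsf R_{g_j}\zeta-\zeta\|^2\ge\kappa\|\zeta\|^2$ for all $\zeta\in L^2(G)$ of mean zero.*

**Lemma 3 (Mixing).** *The matrices $C$ and $C'=F^{-1}CF$ generate a dense subgroup of $G$. For every 1-Lipschitz $\zeta:G\to\mathbb R$ and random $x\in\{0,1\}^L$,*
$$\Big|\mathbb E\,\zeta(V_x)-\int_G\zeta\,\Big|=O(\lambda^L).$$

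*Proof.* By Kronecker's theorem, the powers of $C$ are dense in the diagonal torus. The complexified Lie algebra of the closed group generated by $C,C'$ therefore contains all traceless diagonal matrices. It also contains $F^{-1}(|e\rangle\langle e|-I/\chi)F$, whose off-diagonal entries are all nonzero. Decomposing this matrix under the action of the diagonal matrices gives every off-diagonal matrix unit. So the algebra is $\mathfrak{sl}_\chi$, which proves density.

Note that
$$V_aV_b=F^2C'^{\,a}C^{\,b}\qquad(a,b\in\{0,1\}). \tag{2}$$
Let $T=\mathbb E_b\,\mathsf R_{V_b}$. For $\zeta$ of mean zero and independent $z,z'\in\{0,1\}^2$,
$$\|\zeta\|^2-\|T^2\zeta\|^2=\tfrac12\mathbb E\|\mathsf R_{V_z}\zeta-\mathsf R_{V_{z'}}\zeta\|^2=\Omega\big(\|\mathsf R_C\zeta-\zeta\|^2+\|\mathsf R_{C'}\zeta-\zeta\|^2\big).$$
By Bourgain–Gamburd, $T^2$ is a strict contraction on functions of mean zero.

Now let $\zeta$ be 1-Lipschitz, and subtract its mean. Then $T^L\zeta$ is 1-Lipschitz, and its $L^2$ norm is exponentially small in $L$. Put $\Delta=|T^L\zeta(I)|=|\mathbb E\,\zeta(V_x)|$. We have $|T^L\zeta|\ge\Delta/2$ on a ball of measure $\Omega(\Delta^{\chi^2-1})$. Hence $\Delta^{\chi^2+1}=O(\|T^L\zeta\|^2)$, and $\Delta$ is exponentially small too. ∎

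For $A\subseteq[n]$, let $\mathrm{alt}(A)$ be the number of $i<n$ such that exactly one of $i,i+1$ lies in $A$. Write $x$ for the bits in $A$ and $y$ for those in its complement $B$. Let $\|f\|_A$ be the norm of the operator $r\mapsto\mathbb E_yf(\cdot,y)r(y)$ between the corresponding $L^2(\mu)$ spaces.

**Lemma 4 (Alternation).** $\|f\|_A=O(\lambda^{\mathrm{alt}(A)})$.

*Proof.* Let $\pi$ be the orthogonal representation of $G$ by conjugation on traceless Hermitian matrices. With $\rho=|e\rangle\langle e|-I/\chi$, we have $f(z)=\chi\langle\rho,\pi(V_z)\rho\rangle$ for $z\in\{0,1\}^n$. Bounding the operator norm by the Schatten 4-norm gives
$$\|f\|_A^4\le\mathbb E\,f(x,y)f(x',y)f(x',y')f(x,y')=\chi^4\langle\rho^{\otimes4},M_1\cdots M_n\,\rho^{\otimes4}\rangle .$$
Here, writing $\Pi(g_1,\dots,g_4)=\pi(g_1)\otimes\dots\otimes\pi(g_4)$,
$$M_i=\mathbb E_{b,b'}\Pi(V_b,V_{b'},V_{b'},V_b)\ \ (i\in A),\qquad M_i=\mathbb E_{b,b'}\Pi(V_b,V_b,V_{b'},V_{b'})\ \ (i\in B).$$
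Each $M_i$ has norm at most 1, and there are at least $\mathrm{alt}(A)/2$ disjoint alternating pairs $i,i+1$. For these pairs, $M_iM_{i+1}$ is one of two fixed matrices. It suffices to show that both have norm below 1.

Let $i\in A$ and $i+1\in B$. The other case exchanges the roles of $C$ and $C'$. Suppose that $\|M_iM_{i+1}\xi\|=\|\xi\|$. The product is an average of orthogonal maps, so all these maps agree on $\xi$. By Eq. (2), the stabilizer $S\le G^4$ of $\xi$ under $\Pi$ contains
$$(C,C,C,C),\quad(C',C',C',C'),\quad(I,C',C',I),\quad(I,I,C,C).$$
Since $S$ is closed, the first two give the whole diagonal copy of $G$. Therefore $\{g:(I,I,g,I)\in S\}$ is a closed normal subgroup of $G$. The commutator of the last two shows that it contains $[C',C]$. This element is not central, since otherwise density would make $G$ abelian modulo its center. So the normal subgroup is all of $G$.

Thus $\xi$ is fixed by the Haar average of $\pi$ in the third factor. That average is zero, so $\xi=0$. ∎

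Let $\mathcal E$ be the finite-dimensional real space spanned by the functions $g\mapsto\mathrm{tr}(\rho\,g\rho'g^\dagger)$, with $\rho,\rho'$ Hermitian. View $\mathcal E\otimes\mathcal E$ as a space of functions on $G\times G$, and give both spaces the Haar $L^2$ norm. Let $\mathcal P\subset\mathcal E\otimes\mathcal E$ be the compact set of functions
$$P(g,h)=\chi|\langle a|gWh|b\rangle|^2\quad\text{or}\quad P(g,h)=\chi|\langle a|hWg|b\rangle|^2,$$
where $a,b$ are unit vectors and $W\in G$.

Replacing Haar measure by the law of $V_x$, for $x\in\{0,1\}^L$, defines the *walk norm* on both spaces. Apply Lem. 3 to products of basis functions. It shows that the two norms agree within a factor of 2 once $L$ exceeds a constant.

**Lemma 5 (Cost of one rounding).** *There are constants $\delta_0,K>0$ with the following property. Let $Q\in\mathcal E\otimes\mathcal E$ be within distance $\delta_0$ of $\mathcal P$, let $w\ge2$, and let $L\ge K\log w$. Then for any $q_1,\dots,q_w:\{0,1\}^L\to\mathbb R$ and independent $x,y\in\{0,1\}^L$,*
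$$\mathbb E_x\min_j\ \mathbb E_y\big(Q(V_x,V_y)-q_j(y)\big)^2=\Omega\big(w^{-1/(\chi-1)}\big).$$

*Proof.* Put $d=2(\chi-1)$. For $P\in\mathcal P$, the map $g\mapsto P(g,\cdot)\in\mathcal E$ has a derivative of rank $d$ everywhere. For the first form of $P$, it is the composition of two maps:

- $g\mapsto W^\dagger g^\dagger|a\rangle\langle a|gW$, a submersion onto the $d$-dimensional manifold of rank-one projectors;
- $\rho\mapsto(h\mapsto\chi\langle b|h^\dagger\rho h|b\rangle)$, an injective linear map.

The second form is symmetric.

We claim that, for small enough $\delta_0$, uniformly in $Q$, $q\in\mathcal E$ and $\eta>0$,
$$\mathrm{Haar}\{g:\|Q(g,\cdot)-q\|\le\eta\}=O(\eta^d). \tag{3}$$
Given $(P,g_0)\in\mathcal P\times G$, choose local coordinates $(s,s')$ around $g_0$ with $s\in\mathbb R^d$, and a linear map $\Lambda:\mathcal E\to\mathbb R^d$, such that $\partial_s\Lambda P(g,\cdot)=I$ at $g_0$. On a small coordinate box, and for all $Q$ near $P$, we have $\|\partial_s\Lambda Q(g,\cdot)-I\|\le1/2$. On each slice with $s'$ fixed, the map $\Lambda Q$ therefore shrinks distances by at most a factor of 2. So the set in (3) meets each slice in a set of diameter $O(\eta)$, and meets the box in measure $O(\eta^d)$. Compactness of $\mathcal P\times G$ now gives (3).

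Apply Lem. 3 to $g\mapsto\max(0,\,2-\|Q(g,\cdot)-q\|/\eta)$, which is $O(1/\eta)$-Lipschitz. This gives
$$\Pr_x\big[\|Q(V_x,\cdot)-q\|\le\eta\big]=O(\eta^d+\lambda^L/\eta). \tag{4}$$
Any two functions $Q(V_x,\cdot)$ within walk distance $\eta/4$ of the same $q_j$ are within Haar distance $\eta$ of each other. Hence (4) also bounds the probability that $Q(V_x,\cdot)$ is within walk distance $\eta/4$ of $q_j$.

Take $\eta$ to be a small constant times $w^{-1/d}$, and then take $K$ large. These $w$ probabilities sum to at most $1/2$, so the expectation in the statement is at least $\eta^2/32$. ∎

### A.3 The lower bound

The constant $c$ in Th. 1(b) will be chosen last. Taking it small makes $\varepsilon$ small. It also makes $n$ large, since the range of $\varepsilon$ is otherwise empty.

Let $\Phi$ be a phase-LIMDD with $N$ nodes that $\varepsilon$-approximates $\psi=\psi_{n,\chi}$. By Lem. 3, $\|\psi\|^2=\mathbb EY\le2$. Rescale $\Phi$ so that $\|\Phi-\psi\|^2\le2\varepsilon$, and put $\varphi(z)=|\langle z|\Phi\rangle|/\sqrt{\mu(z)}$. Then $\mathbb E(\varphi-\sqrt Y)^2\le2\varepsilon$.

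Let $A_t$ be the set of the first $t$ positions that $\Phi$ reads, and $B_t$ its complement. A *prefix* is an assignment $x$ to some $A_t$. It determines a node $v(x)$ at depth $t$, a string $s(x)$ and a number $\alpha(x)\ge0$ such that
$$|\langle x,y|\Phi\rangle|=\alpha(x)\,|\langle y\oplus s(x)|v(x)\rangle|\qquad(y\in\{0,1\}^{B_t}). \tag{5}$$
Indeed, the root label gives the initial $s$. On reading value $b$ at position $i$, we follow the edge $b\oplus s_i$ and add its bit flips to the rest of $s$. Diagonal unitaries do not affect moduli.

Put $\mathrm{err}(x)=\mathbb E_y\big(\varphi(x,y)-\sqrt{Y(x,y)}\big)^2$. At every depth, $\mathbb E\,\mathrm{err}(x)\le2\varepsilon$. Call a prefix at depth $t<n$

- *accurate* if $\mathrm{err}(x)\le1/100$;
- *balanced* if $|\mathbb E_y[Y(x,y)\mid y_i=b]-1|\le\sqrt\varepsilon$ for all $i\in B_t$ and both values of $b$.

**Lemma 6 (Removing the labels).** *To each node $v$ one can assign a string $\sigma(v)$ and a function $\hat Y_v$ with values in $[0,\chi]$, such that every accurate balanced prefix $x$ satisfies*
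$$s(x)=\sigma(v(x)),\qquad\mathbb E_y\big(\hat Y_{v(x)}(y)-Y(x,y)\big)^2=O(\mathrm{err}(x)+\varepsilon).$$

*Proof.* Balance gives $\mathbb E_y(-1)^{y_i}Y\ge1/3-\sqrt\varepsilon$ and $|\mathbb E_yY-1|\le\sqrt\varepsilon$. Accuracy and Cauchy–Schwarz give $\mathbb E_y|\varphi^2-Y|\le1/4$. Hence $\mathbb E_y(-1)^{y_i}\varphi^2>0$. By (5), this says that $(-1)^{s_i(x)}\langle v|Z_i|v\rangle>0$ for $v=v(x)$. So the first claim holds if we set $\sigma_i(v)=1$ exactly when $\langle v|Z_i|v\rangle<0$.

For nonzero $v$, let $r_v(y)=|\langle y\oplus\sigma(v)|v\rangle|/(\|v\|\sqrt{\mu(y)})$. This is a unit vector of $L^2(\mu)$. Zero nodes are never reached by the prefixes in question, and we set $r_v=0$ for them.

The function $\varphi(x,\cdot)$ is a nonnegative multiple of $r_v$, and its norm is within $\sqrt{\mathrm{err}(x)}+\sqrt\varepsilon$ of 1. Thus $\|r_v-\sqrt{Y(x,\cdot)}\|\le2\sqrt{\mathrm{err}(x)}+\sqrt\varepsilon$. Take $\hat Y_v=\min(r_v^2,\chi)$, which satisfies $|\hat Y_v-Y|\le2\sqrt\chi\,|r_v-\sqrt Y|$. ∎

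*Proof of Th. 1(b).* Put $\ell=\log(n/\varepsilon)$ and $w=\lceil2N/n\rceil\ge2$. We may assume that $N\le n(n/\varepsilon)^{\chi-1}$, so $\log w=O(\ell)$. Call a depth $t<n$ *narrow* if it has at most $w$ nodes. At least $n/2$ depths are narrow.

**Step 1: narrow depths have few alternations.** We show that $\mathrm{alt}(A_t)\le R:=\lceil K_1\ell\rceil$ at every narrow depth, for a large constant $K_1$. Suppose otherwise.

For $i\in B_t$, we have $\mathrm{alt}(A_t\cup\{i\})\ge R-2$. Applying the operator of Lem. 4 to the constant function gives
$$\mathbb E_{x,y_i}\big(\mathbb E[f\mid x,y_i]\big)^2=O(\lambda^{2R}).$$
By Markov's inequality, a random prefix at depth $t$ is unbalanced with probability $O(n\lambda^{2R}/\varepsilon)\le\varepsilon$. It is inaccurate with probability at most $200\varepsilon$. By Lem. 6, the function $\hat f(x,y)=\hat Y_{v(x)}(y)-1$ therefore satisfies $\mathbb E(f-\hat f)^2=O(\varepsilon)\le1/16$.

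The Haar mean of $|\langle e|g|e\rangle|^4$ is $2/(\chi(\chi+1))$. By Lem. 3, $\mathbb Ef^2$ thus tends to $(\chi-1)/(\chi+1)$, and is at least $1/4$. Consequently $\mathbb Ef\hat f\ge1/8$.

On the other hand, the kernel $\hat f$ has rank at most $w$ and Hilbert–Schmidt norm at most $\chi$. Its trace norm is at most $\chi\sqrt w$, so
$$\mathbb Ef\hat f\le\|f\|_{A_t}\,\chi\sqrt w=O(\lambda^R\sqrt w).$$
This is a contradiction for large $K_1$.

**Step 2: the order reads many long intervals.** Let $L=\lceil K_2\ell\rceil$ for a large constant $K_2$, and let $M=(2R+1)L=O(\ell^2)$. Since $\ell\le\log n+c\sqrt n$, we have $n\ge8M$ for small $c$. Taking every $M$-th narrow depth gives narrow depths $t_0<\dots<t_{m+1}$, with gaps at least $M$ and $m\ge n/(4M)$.

By Step 1, $A_{t_j}\setminus A_{t_{j-1}}$ is a union of at most $2R+1$ intervals of $[n]$. It therefore contains an interval $I_j$ of length $L$. Put $\tau=t_m$ and $J=I_{m+1}$.

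Every prefix at a depth $t\le\tau$ is balanced. Indeed, $J\subseteq B_t$, and for any $i$ the set $J\setminus\{i\}$ contains an interval of length at least $(L-1)/2$. Fix all bits outside that interval. Then $Y=\chi|\langle a|g|b\rangle|^2$, where $a,b$ are unit vectors and $g$ is the product along the interval. This function has Haar mean 1. By Lem. 3, its actual mean differs from 1 by $O(\lambda^{L/2})\le\sqrt\varepsilon$.

**Step 3: the errors add up.** Draw $z\in\{0,1\}^n$ from $\mu$. The sequence $\mathrm{err}(z_{A_t})$ is a nonnegative martingale with mean at most $2\varepsilon$. By Doob's maximal inequality, all prefixes of $z$ are accurate except with probability $200\varepsilon$.

Define a walk through the diagram that ignores the labels. Let $u_0$ be the root. If position $i$ is read at depth $t$, let $u_{t+1}$ be the child of $u_t$ along the edge $z_i\oplus\sigma_i(u_t)$. When all prefixes are accurate, Lem. 6 and induction give $u_t=v(z_{A_t})$ for all $t\le\tau$. Hence
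$$\mathbb E\big(Y(z)-\hat Y_{u_\tau}(z_{B_\tau})\big)^2=O(\varepsilon).$$

Let $Y_t=\mathbb E[Y\mid u_t,z_{B_t}]$. The pair $(u_{t+1},z_{B_{t+1}})$ is a function of $(u_t,z_{B_t})$. So the $Y_t$ are the orthogonal projections of $Y$ onto a decreasing sequence of subspaces. It follows that $\mathbb E(Y-Y_t)^2=O(\varepsilon)$ for $t\le\tau$, and that
$$\sum_{j=1}^m\mathbb E\big(Y_{t_{j-1}}-Y_{t_j}\big)^2\le\mathbb E(Y-Y_\tau)^2=O(\varepsilon). \tag{6}$$

**Step 4: every term of (6) is large.** Fix $1\le j\le m$, and put $t=t_{j-1}$ and $t'=t_j$. Split the bits in $B_t$ into $x=z_{I_j}$, $y=z_J$ and the remaining bits $z'$.

For fixed $z_{A_t}$ and $z'$, we have $Y=P(V_x,V_y)$ for some $P\in\mathcal P$. The bits are independent, and $u_t$ depends only on $z_{A_t}$. Therefore
$$Y_t=Q(V_x,V_y),\qquad Q=\mathbb E[P\mid u_t,z']\in\mathcal E\otimes\mathcal E.$$
Comparing the Haar and walk norms gives $\mathbb E\|P-Q\|^2\le4\,\mathbb E(Y-Y_t)^2=O(\varepsilon)$. So for small $c$, the function $Q$ is within $\delta_0$ of $\mathcal P$ with probability at least $1/2$.

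Fix values of $(u_t,z')$ for which this holds. Since $I_j\subseteq A_{t'}$ and $J\subseteq B_{t'}$, the node $u_{t'}$ is now a function of $x$, and $Y_{t'}$ is a function of $u_{t'}$ and $y$. Depth $t'$ is narrow, so $x$ selects one of at most $w$ functions of $y$. Lem. 5 applies for large $K_2$. Averaging over $(u_t,z')$ gives $\mathbb E(Y_t-Y_{t'})^2=\Omega(w^{-1/(\chi-1)})$.

Substituting in (6) yields $\varepsilon=\Omega(n\ell^{-2}w^{-1/(\chi-1)})$. Since $N\ge nw/3$, the theorem follows. ∎

### A.4 The succinctness relations

*Proof of Th. 2.* ADD converts exactly into SLDD$_\times$, and SLDD$_\times$ into both LIMDD and MPS, with polynomial overhead (VCL). Lem. 2 gives ADD $\preceq_a$ SLDD$_\times$.

Take $\varepsilon=1/n$ in Th. 1(b). An MPS of size $O(\chi^2n)$ then requires LIMDDs with $n^{2\chi-1-o(1)}$ nodes. As $\chi$ is arbitrary, LIMDD $\not\preceq_a$ MPS.

The reverse separation is standard. Suppose that the adjacency matrix of a graph has rank $r$ over $\mathbb F_2$ across a cut. Then its graph state has $2^r$ equal nonzero Schmidt coefficients there (Hein, Eisert and Briegel 2004). Its fidelity with any state of Schmidt rank at most $\chi$ is therefore at most $\chi2^{-r}$. Some graphs have $r\ge n/4$ across every balanced cut, as shown in B.1, and graph states have LIMDDs with $n+1$ nodes. Hence MPS $\not\preceq_a$ LIMDD.

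These two separations and the exact conversions imply both strictness claims. ∎

## B Proofs of Sec. 4

### B.1 Sums of graph states with $T$ phases

In this appendix, constants depend only on $k$ and on the fixed number of additional qubits. Let $n=2m$ and $\delta=2^{-m/150}=2^{-n/300}$. Pauli strings are multiplied modulo phases.

For a graph $\Gamma$ on $[n]$, let $e_\Gamma(x)$ count the edges inside the support of $x$, and put
$$|\theta_\Gamma\rangle=2^{-n/2}\sum_xe^{i\pi|x|/4}(-1)^{e_\Gamma(x)}|x\rangle .$$
Let $A,B$ partition $[n]$, and let $\Gamma_{BA}$ be the corresponding block of the adjacency matrix over $\mathbb F_2$. Up to a phase, the restriction of $\theta_\Gamma$ to $x\in\{0,1\}^A$ is
$$2^{-|A|/2}\,Z^{\Gamma_{BA}x}\,|\theta_{\Gamma[B]}\rangle. \tag{7}$$
In particular, $\theta_\Gamma$ has a LIMDD with one node per depth.

Choose graphs $\Gamma^c$, for $c\in\{0,1\}^k$, such that
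$$\mathrm{rank}\,(\Gamma^c+\Gamma^{c'})_{BA}\ge m/2\qquad\text{whenever }c\ne c'\text{ and }|A|=m. \tag{8}$$
Independent uniformly random graphs satisfy (8) with high probability. Indeed, a random $m\times m$ matrix has rank at most $m/2$ with probability at most $2^{m-m^2/4}$, by a union bound over the choice of $\lfloor m/2\rfloor$ spanning rows. There are at most $4^k2^n$ matrices to consider. We abbreviate $\theta_c=\theta_{\Gamma^c}$.

**Lemma 7.** *Let $\theta$ be the state above for a graph on $m$ vertices, and let $\|v\|\le1$. The set $\mathcal L(v,\theta)$ of Pauli strings $P$ with $|\langle v|P|\theta\rangle|\ge\delta$ has size $O(2^{0.24m})$.*

*Proof.* The state $(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$ has Pauli expectations $1,2^{-1/2},2^{-1/2},0$. The state $\theta$ is obtained from its $m$-th tensor power by controlled-$Z$ gates, which permute the Pauli strings up to sign. Hence
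$$\sum_P|\langle\theta|P|\theta\rangle|^{10}=(17/16)^m.$$
With $\beta=\delta^2/2$, at most $\beta^{-10}(17/16)^m$ strings have an expectation of modulus at least $\beta$.

Consider the Gram matrix of the vectors $P\theta$ with $P\in\mathcal L$. Its largest eigenvalue is at least $\sum_{P\in\mathcal L}|\langle v|P|\theta\rangle|^2\ge2\beta|\mathcal L|$. That eigenvalue is at most the largest absolute row sum, which is at most $\beta^{-10}(17/16)^m+\beta|\mathcal L|$. So $|\mathcal L|\le\beta^{-11}(17/16)^m$. Finally, $22/150+\log_2(17/16)<0.24$. ∎

The next lemma says that a small LIMDD can follow only one summand at a time.

**Lemma 8.** *Let $\Theta=\sum_c\gamma_c\otimes\theta_c$, where the $\gamma_c$ are vectors of norm at most 1 on a fixed number of additional qubits. Let $\Phi$ be a unit vector represented by a LIMDD of width $w$. Cut its order after exactly $m$ graph qubits. Let $a$ range over the assignments to the additional qubits above the cut, and let $\gamma_{a,c}$ be the corresponding restriction of $\gamma_c$. Then*
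$$|\langle\Phi|\Theta\rangle|^2\le\sum_a\max_c\|\gamma_{a,c}\|^2+O(w\delta).$$

*Proof.* Let $A$ and $B$ be the sets of graph qubits above and below the cut, and write $\theta_c'=\theta_{\Gamma^c[B]}$. The restriction of $\Phi$ to a prefix $(a,x)$ has the form $\alpha_{a,x}(P'\otimes P)|v\rangle$. Here $v$ is one of at most $w$ unit vectors, and $P',P$ are Pauli strings on the remaining additional qubits and on $B$. All three depend on $(a,x)$.

Since $\sum|\alpha_{a,x}|^2=1$, Cauchy–Schwarz and (7) give
$$|\langle\Phi|\Theta\rangle|^2\le\sum_a\mathbb E_x\Big(\sum_c|t_c|\Big)^2,\qquad t_c=\big\langle v\,\big|\,P'\gamma_{a,c}\otimes PZ^{\Gamma^c_{BA}x}\theta'_c\big\rangle, \tag{9}$$
where $x\in\{0,1\}^A$ is uniform.

Write $v=\sum_b|b\rangle\otimes v_b$, with $b$ ranging over the assignments to the remaining additional qubits. Call $c$ *heavy* if $PZ^{\Gamma^c_{BA}x}\in\mathcal L(v_b,\theta'_c)$ for some $b$. We always have $|t_c|\le\|\gamma_{a,c}\|$, and $|t_c|=O(\delta)$ unless $c$ is heavy.

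If two distinct indices $c,c'$ are heavy, then $P$ cancels in the product of their two strings. Thus, for some $b,b'$,
$$Z^{(\Gamma^c+\Gamma^{c'})_{BA}\,x}\in\mathcal L(v_b,\theta'_c)\cdot\mathcal L(v_{b'},\theta'_{c'}).$$
For fixed $v,b,b',c,c'$, Lem. 7 and (8) bound the probability of this event by $O(2^{0.48m}\,2^{-m/2})=O(\delta)$. A union bound shows that two heavy indices occur with probability $O(w\delta)$.

On that event, $\sum_c|t_c|=O(1)$. Otherwise, $\sum_c|t_c|\le\max_c\|\gamma_{a,c}\|+O(\delta)$. Substituting both bounds in (9) proves the lemma. ∎

### B.2 The fidelity threshold

*Proof of Th. 4.* (a) Let $\Psi=2^{-k/2}\sum_c|c\rangle\otimes\theta_c$. This is a unit vector. It has a LIMDD consisting of a tree on the first $k$ qubits, followed by $2^k$ diagrams of width 1.

Apply Lem. 8 with $\gamma_c=2^{-k/2}U|c\rangle$. If $j$ of the $k$ additional qubits lie below the cut, then $\|\gamma_{a,c}\|^2\le2^{j-k}\nu(U)$. There are $2^{k-j}$ assignments $a$, so the sum in Lem. 8 is at most $\nu(U)$.

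(b) Up to a phase, a single-qubit gate has the form
$$U=\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix}.$$
Suppose that $|a|\ge|b|$, and put $D=\mathrm{diag}(a,\bar a)/|a|$. Then $D^\dagger U-|a|I$ is anti-Hermitian. So $\mathrm{Re}\langle D\psi|U\psi\rangle=|a|$ for every unit vector $\psi$, and $D\psi$ has fidelity at least $\nu(U)$ with $U\psi$. If $|b|>|a|$, apply the same argument to $XU$ and use $XD\psi$.

Applying $X$ changes only the root label. Moving $D$ through a Pauli label either preserves or exchanges its two diagonal entries. Two copies of each node therefore suffice, as in VCL's algorithm for diagonal gates.

Finally, $H^{\otimes k}=2^{-k/2}\sum_{P\in\{X,Z\}^{\otimes k}}P$, so
$$1=2^{-k/2}\sum_P\langle P\psi|H^{\otimes k}\psi\rangle.$$
Some $P\psi$ therefore has fidelity at least $2^{-k}=\nu(H^{\otimes k})$ with $H^{\otimes k}\psi$. It requires no new nodes. ∎

### B.3 Easy and hard operations

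*Proof of Th. 3.*

**SLDD$_\times$.** Consider a sum of $d$ diagrams of width at most $w$, where $d$ is constant. At each depth, take the spans of all tuples consisting of one node from each diagram. These at most $w^d$ spaces satisfy the hypothesis of Lem. 1. Inner products of nodes can be computed in polynomial time (VCL). The same therefore holds for orthonormal bases of the spaces and for the coordinates of restrictions. So the deterministic construction in Lem. 1 runs in time polynomial in $w$, $n$ and $1/\varepsilon$.

The case $d=2$ is Addition. A $k$-qubit gate is a linear combination of $4^k$ operators $|x\rangle\langle y|$. Each of these acts on an SLDD$_\times$ by zeroing and exchanging edges, without adding nodes. The case $d=4^k$ therefore gives Local, including Hadamard and Swap.

**LIMDD.** Th. 4(a) rules out Hadamard and Local. For the other two operations, take $k=1$.

For Addition, apply Lem. 8 to $(\theta_0+\theta_1)/\sqrt2$, with no additional qubits. The number $\langle\theta_0|\theta_1\rangle$ is the overlap of $|+\rangle^{\otimes n}$ with the graph state of $\Gamma^0+\Gamma^1$. By (8) and the Schmidt bound in A.4, its modulus is at most $2^{-n/8}$. The fidelity with any LIMDD of width $w$ is thus at most $1/2+O(w\delta)$.

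For Swap, place one additional qubit first and one last. The state
$$(|0\rangle|\theta_0\rangle|0\rangle+|1\rangle|\theta_1\rangle|0\rangle)/\sqrt2$$
has a LIMDD with $O(n)$ nodes. Swapping these two qubits gives the state $\Theta$ of Lem. 8 with $\gamma_c=|0\rangle|c\rangle/\sqrt2$. In the same order, only the first additional qubit lies above the cut, so the bound is again $1/2+O(w\delta)$.

In all four cases, $\varepsilon=1/4$ already requires an output with $2^{\Omega(n)}$ nodes. ∎
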